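\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{massumption}{Meta-Assumption}
\newtheorem*{mtheorem}{Meta-Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Multi-Agent Revealed Preferences via Closed-Form Afriat Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the revealed preference theorem of Snow and Krishnamurthy. For mixed strategies observed under nonlinear budgets, it equates three conditions: consistency with social optimality, an acyclicity axiom (MM-GARP), and solvability of Afriat's inequalities. This paper gives a short, self-contained proof. We rank the budgets by size and write the Afriat numbers as exponentials of the rank. The argument uses no Lagrange multipliers, duality, induction, or earlier form of Afriat's theorem. Read literally, the printed theorem is false. We prove it under three conventions on which its original proof also relies, and we show that none can be dropped. Our condition on the budgets is weaker than the one used in that proof, and it is necessary as well as sufficient. Finally, the argument shows that the test detects only whether budgets are exhausted, so the associated Pareto gap vanishes at every Nash equilibrium of agents with increasing utilities.
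\end{abstract}

\section{Introduction}

Consider several agents who play $T$ separate games. In each game an analyst assigns a budget to every agent and records the resulting mixed strategies. The analyst does not know the utilities, and asks whether \emph{some} concave utilities would make every recorded strategy maximize total expected utility.

Snow and Krishnamurthy \cite[Theorem~1]{SK} answer this question with a linear feasibility test, on which they build a method of mechanism design. Their proof reduces the problem, in several stages, to a theorem of Forges and Minelli \cite{FM}. Here we give a direct proof from first principles.

\subsection{Main Result. A Short Proof of the Social Optimality Test}

The theorem cannot be proved word for word, because Section~\ref{sec:examples} gives counterexamples to its literal reading. The proof in \cite[Appendix~B.2]{SK} relies on three conventions that the statement omits. We make them explicit.

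\begin{massumption}\leavevmode
\begin{enumerate}[label=\roman*)]
\item (Non-crossing budgets) The budget frontiers of any one agent do not cross. The original proof uses the stronger property that each constraint function of an agent is constant on each of that agent's frontiers.
\item (Monotone welfare) The sum of the utilities is increasing. The original proof takes every utility to be increasing.
\item (Exhaustion) The axiom MM-GARP is taken together with the requirement that strategies lie on their budget frontiers. This is a hypothesis of the theorem of \cite{FM} that the original proof cites for the axiom.
\end{enumerate}
\end{massumption}

\begin{mtheorem}[Informal Summary]\leavevmode
\begin{enumerate}[label=\roman*)]
\item (The Test) Consistency with social optimality, MM-GARP and the Afriat inequalities are equivalent. Each holds exactly when all budgets are exhausted (Theorem~\ref{thm:main}).
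\item (Sharpness) For every family of budgets with a crossing, the equivalence fails on some dataset, whichever class of continuous utilities is allowed (Theorem~\ref{thm:sharp}).
\item (Arbitrary Budgets) MM-GARP and the inequalities remain equivalent when budgets cross. For utilities that depend only on own actions, a correct test results from replacing expectations by minima over supports (Proposition~\ref{prop:general}).
\item (Pareto Gap) With non-crossing budgets and utilities increasing in own actions, the Pareto gap of \cite{SK} is zero at every Nash equilibrium (Corollary~\ref{cor:gap}).
\end{enumerate}
\end{mtheorem}

By statements i) and ii), our proof covers precisely those families of budgets for which the test is valid.

\subsection{Motivation. Ranking Budgets by Size}

The proof has three steps, carried out for each agent separately.
\begin{enumerate}[label=\roman*)]
\item \emph{Rank.} Let $\rho_t$ be the number for which $(\rho_t,\dots,\rho_t)$ lies on the frontier of budget $t$.
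\item \emph{Exponentiate.} For small $c$ and large $K$, the numbers $\lambda_t=K^{-\rho_t}$ and $u_t=-c\lambda_t$ satisfy Afriat's inequalities at every point of every frontier.
\item \emph{Integrate.} An inequality valid on a whole frontier is valid for every mixed strategy carried by it.
\end{enumerate}
Lemma~\ref{lem:exp} and Appendix~\ref{ap:main} together contain the entire proof.

\subsection{Context and Literature}

\subsubsection{Revealed Preference Tests}
Afriat \cite{Afriat} characterized utility maximization under linear budgets, and Varian \cite{Varian} recast the condition as GARP. The result was extended to nonlinear budgets in \cite{FM} and to collective consumption in \cite{CDV}. Our rationalizing utility is Afriat's lower envelope, in the nonlinear form of \cite{FM}. Treating a support as a set of simultaneously chosen points follows the multi-valued framework of \cite{NOQ}. It is well known that GARP has no power when budgets do not intersect \cite{Varian,Bronars}, and this observation is the starting point of our proof.

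The only earlier proof of \cite[Theorem~1]{SK} that we know is the original one. It replaces each mixed strategy by a point, derives first-order conditions, verifies GARP for linearized budgets, transfers GARP back to the nonlinear budgets, and then obtains the Afriat numbers by citing \cite{FM}. None of these steps is needed below.

\subsubsection{Constructions of Afriat Numbers}
Finding the numbers $u_t,\lambda_t$ is the hard step in Afriat's theorem. It has been done by an algorithm \cite{Varian}, by induction or linear programming duality \cite{FST}, by shortest paths \cite{TV}, by the minimax theorem \cite{Gea}, and by separation \cite{Beggs}. He and Hu \cite{HH} recently used separation to show that solvability depends only on the signs of the coefficients.

The closest argument to ours is that of Dziewulski, Lanier and Quah \cite[Section~2.1]{DLQ}. They rank the observations, define $u_t$ and $\lambda_t$ by two interlocking recursions, and check three cases. We keep the ranking and the three cases, and replace the recursions by one formula. Steep exponentials are themselves a standard device for making a utility concave; see \cite{Kannai} for that subject.

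\subsubsection*{Organization}
Section~\ref{sec:prelim} fixes the model and explains the conventions. Section~\ref{sec:main} presents the theorem. Section~\ref{sec:cross} treats crossing budgets, and Section~\ref{sec:gap} treats the Pareto gap. Appendix~\ref{ap:proofs} holds the proofs not given in the text.

\section{Revealed Preferences. Background and Preliminaries}
\label{sec:prelim}

This section restates the model of \cite{SK}. The mechanism parameter is fixed until Section~\ref{sec:gap}, so we suppress it. Throughout, \emph{increasing} means strictly increasing in each coordinate, and $\sgn$ takes the values $-1,0,1$.

\subsection{Mixed-Strategy Dataset}

Agent $i\in[n]$ takes an action $x^i\in\R^k$, and $x=(x^1,\dots,x^n)$ is the joint action. In game $t\in[T]$, a constraint function $g_t^i:\R^k\to\R$ defines the agent's \emph{budget} and its \emph{frontier},
\[
A_t^i=\{y\in\R^k_+ : g_t^i(y)\le 0\},\qquad Z_t^i=\{y\in\R^k_+ : g_t^i(y)=0\}.
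\]

\begin{assumption}[Regularity]
\label{as:reg}
Each $g_t^i$ is concave (hence continuous) and increasing. Each $A_t^i$ is nonempty and compact.
\end{assumption}

These are standing conditions in \cite[Sections~3.3 and~4.3.1]{SK}. For nonzero $d\in\R_+^k$, the function $r\mapsto g_t^i(rd)$ is continuous and increasing. It is nonpositive at $0$ and positive for large $r$. It therefore has a unique zero $\rho_t^i(d)\ge0$, and
\begin{equation}
\label{eq:ray}
\sgn g_t^i(rd)=\sgn\bigl(r-\rho_t^i(d)\bigr).
\end{equation}

Put $A_t=\prod_i A_t^i$, and let $\Delta(A_t)$ be the set of products of Borel probability measures on the sets $A_t^i$.\footnote{A footnote in \cite{SK} asks for Lebesgue densities. Frontiers are null sets, so \eqref{eq:afriat} below could then never hold. Like the original proof, we allow point masses.} A \emph{dataset} $\D$ consists of the constraint functions and one strategy $\mu_t=\otimes_i\mu_t^i\in\Delta(A_t)$ for each $t$. We write
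\[
g_t^i(\mu_s)=\int g_t^i\,d\mu_s^i .
\]

\begin{definition}[Social Optimality]
The dataset is socially optimal for continuous utilities $f^1,\dots,f^n:\R^{kn}\to\R$ if, with $F=\sum_i f^i$,
\[
\int F\,d\mu_t\ \ge\ \int F\,d\nu\qquad\text{for all } t\in[T] \text{ and } \nu\in\Delta(A_t).
\]
\end{definition}

\begin{definition}[Exhaustion]
The dataset is exhaustive if $g_t^i(\mu_t)=0$ for all $i,t$. Since $g_t^i\le0$ on $A_t^i$, this is the same as $\mu_t^i(Z_t^i)=1$ for all $i,t$.
\end{definition}

\begin{definition}[MM-GARP]
For agent $i$, write $t\,R\,s$ if $g_t^i(\mu_s)\le g_t^i(\mu_t)$, and let $H$ be the transitive closure of $R$. The dataset satisfies MM-GARP if, for every agent, $t\,H\,s$ implies $g_s^i(\mu_t)\ge g_t^i(\mu_t)$.
\end{definition}

The definition in \cite{SK} introduces $H$ but then writes $R$ in the last implication. Theorems~\ref{thm:main} and~\ref{thm:sharp} hold for both versions, with the same proofs.

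\subsection{Modeling Non-Crossing Budgets}

\begin{assumption}[Non-Crossing]
\label{as:nc}
For all $i,s,t$, the function $\sgn g_t^i$ is constant on $Z_s^i$.
\end{assumption}

\noindent\emph{Remark. The constraints of \cite{SK}.} The constraints prescribed in \cite[Section~3.3]{SK} are shifts $g_t(y)=g(y-z_t\beta)$ of one base function per agent. The base function is required to satisfy, for every $a\in\R$,
\begin{equation}
\label{eq:shift}
g(y-a\beta)=g(y'-a\beta)=0\quad\Longrightarrow\quad g(y)=g(y').
\end{equation}
For $y,y'\in Z_s$, apply \eqref{eq:shift} to $y-z_t\beta$ and $y'-z_t\beta$ with $a=z_s-z_t$. This gives $g_t(y)=g_t(y')$. So $g_t$ is constant on $Z_s$, which is the property invoked in the original proof, and Assumption~\ref{as:nc} follows. Our assumption is strictly weaker, as the pair $y_1+y_2-1$ and $y_1+2y_2-3$ shows.

\subsection{Motivating Examples: The Literal Statement}
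\label{sec:examples}

As printed, \cite[Theorem~1]{SK} asserts that three statements are equivalent: social optimality for some concave, continuous, locally non-satiated utilities; MM-GARP; and the existence of $u_t^i\in\R$ and $\lambda_t^i>0$ with
\begin{equation}
\label{eq:afriat}
u_s^i-u_t^i-\lambda_t^i\,g_t^i(\mu_s)\le 0\qquad\text{for all } s,t\in[T],\ i\in[n].
\end{equation}
Its printed hypothesis imposes \eqref{eq:shift} on each $g_t^i$ separately, without requiring these functions to be shifts of one another. Every affine function satisfies \eqref{eq:shift}, so both examples below meet that hypothesis.

\begin{example}[Monotone welfare and exhaustion are needed]
Let $n=2$ and $k=T=1$. Give both agents the constraint $y-1$, and let both play uniformly on $[0,1]$. The utilities $f^1=x^1-x^2$ and $f^2=x^2-x^1$ are linear and locally non-satiated. Their sum is zero, so the dataset is socially optimal for them. MM-GARP holds because $T=1$. However, \eqref{eq:afriat} reads $\lambda_1^i/2\le0$, which is impossible.
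\end{example}

\begin{example}[The budgets must be related]
Let $n=1$ and $k=T=2$, with
\[
g_1(y)=2y_1+y_2-9,\qquad g_2(y)=y_1+2y_2-9.
\]
Let $\mu_1$ be uniform on $\{(3,3),(4,1)\}$ and $\mu_2$ uniform on $\{(3,3),(5,2)\}$. The dataset is exhaustive, with $g_1(\mu_2)=3/2$ and $g_2(\mu_1)=-3/2$. Hence $u=(0,3/2)$ and $\lambda=(1,1)$ solve \eqref{eq:afriat}. If both strategies are optimal for $f$, then $f(4,1)=f(3,3)=\max_{A_2}f$. The point $(4,1)$ is interior to $A_2$, so $f$ is not locally non-satiated.
\end{example}

\section{Identifying Social Optimality: A Direct Argument}
\label{sec:main}

This section gives the one lemma that we need and then the theorem.

\subsection{Closed-Form Afriat Numbers}

Say that $\rho\in\R^T$ \emph{ranks} a real $T\times T$ matrix $b$ if, for all $s,t$,
\[
b_{ts}\le0\ \Longrightarrow\ \rho_s\le\rho_t,\qquad\qquad b_{ts}<0\ \Longrightarrow\ \rho_s<\rho_t .
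\]
In particular, $\rho$ ranks $b$ whenever $\sgn b_{ts}=\sgn(\rho_s-\rho_t)$ for all $s,t$.

\begin{lemma}
\label{lem:exp}
Suppose $\rho$ ranks $b$, and let $c>0$ be no larger than any positive entry of $b$. For all large $K$, the numbers $\lambda_t=K^{-\rho_t}$ and $u_t=-c\lambda_t$ satisfy
\begin{equation}
\label{eq:matrix}
u_s\le u_t+\lambda_t b_{ts}\qquad\text{for all } s,t.
\end{equation}
\end{lemma}

\begin{proof}
After division by $\lambda_t$, the claim is $c\,(1-K^{\rho_t-\rho_s})\le b_{ts}$. If $\rho_s>\rho_t$, then $b_{ts}>0$, so the left side is less than $c\le b_{ts}$. If $\rho_s=\rho_t$, the left side is $0\le b_{ts}$. If $\rho_s<\rho_t$, the left side tends to $-\infty$ as $K\to\infty$.
\end{proof}

\subsection{Main Result I. Consistency with Social Optimality}

Statements i)--iii) below are those of \cite[Theorem~1]{SK}, with the conventions written in.

\begin{theorem}
\label{thm:main}
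Under Assumptions~\ref{as:reg} and~\ref{as:nc}, these four statements about a dataset $\D$ are equivalent:
\begin{enumerate}[label=\roman*)]
\item $\D$ is socially optimal for some concave, continuous, locally non-satiated utilities $f^1,\dots,f^n:\R^{kn}\to\R$ whose sum is increasing.
\item $\D$ is exhaustive and satisfies MM-GARP.
\item The inequalities \eqref{eq:afriat} have a solution with all $\lambda_t^i>0$.
\item $\D$ is exhaustive.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\noindent\emph{Remarks}:
\begin{enumerate}[label=\roman*)]
\item \emph{Form of the Utilities}: In statement i), each utility may depend on all the actions. The ones we construct depend only on the agent's own action. Replacing each by $F/n$ gives utilities that are increasing in all $kn$ coordinates.
\item \emph{Exhaustion as a Standing Hypothesis}: One may instead assume exhaustion from the outset, as in \cite{FM}. Theorem~\ref{thm:main} then shows that the three printed statements all hold, with no change to their wording. The theorem is thus proved under this reading too.
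\end{enumerate}

\section{Crossing Budgets: Sharpness and Extensions}
\label{sec:cross}

We now drop Assumption~\ref{as:nc}. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Main Result II. Necessity of Non-Crossing}

Social optimality depends only on the supports of the strategies, whereas \eqref{eq:afriat} depends on their weights. A single crossing is enough to expose the difference.

\begin{theorem}
\label{thm:sharp}
Suppose the constraint functions satisfy Assumption~\ref{as:reg} but not Assumption~\ref{as:nc}. Then there are exhaustive datasets $\D$ and $\D'$ with these constraint functions such that:
\begin{enumerate}[label=\alph*)]
\item $\D$ satisfies statements ii) and iii) of Theorem~\ref{thm:main}, and $\D'$ satisfies neither;
\item any continuous utilities for which $\D$ is socially optimal also make $\D'$ socially optimal.
\end{enumerate}
Consequently, neither ii) nor iii) characterizes social optimality for any class of continuous utilities.
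\end{theorem}

\begin{proof}
See Appendix~\ref{ap:sharp}.
\end{proof}

\subsection{A Test for Arbitrary Budgets}

Lemma~\ref{lem:exp} still applies when budgets cross, with a ranking taken from another source. Define
\[
m^i_{ts}=\min\{g_t^i(y): y\in\supp\mu_s^i\}.
\]

\begin{proposition}
\label{prop:general}
Under Assumption~\ref{as:reg} alone, the statements of Theorem~\ref{thm:main} are related as follows.
\begin{enumerate}[label=\alph*)]
\item Statements ii) and iii) are equivalent.
\item Statement i) holds with each $f^i$ depending only on $x^i$ if and only if, for every $i$, the system \eqref{eq:matrix} with $b=m^i$ has a solution with all $\lambda_t>0$.
\item If $\sgn m^i_{ts}$ is independent of $i$ for all $s,t$, the condition in b) characterizes statement i) itself.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:general}.
\end{proof}

For pure strategies, $m^i_{ts}=g_t^i(\mu_s)$. The case $n=1$ then recovers Afriat's characterization of increasing concave rationalizability, and its extension in \cite{FM} for concave constraints.

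\section{Mechanism Design. Consequence for the Pareto Gap}
\label{sec:gap}

Let the constraints and strategies now depend on a mechanism parameter $\phi\in\Phi$. The \emph{Pareto gap} $L(\phi)$ of \cite{SK} is the infimum of those $r\ge0$ for which \eqref{eq:afriat} is solvable with right side $\lambda_t^i r$.

\begin{corollary}
\label{cor:gap}
Suppose that, for each $\phi\in\Phi$, Assumptions~\ref{as:reg} and~\ref{as:nc} hold and the observed strategies are Nash equilibria for continuous utilities, each increasing in the agent's own action. Then $L(\phi)=0$ for all $\phi\in\Phi$.
\end{corollary}

\begin{proof}
Against the others' strategies, the expected utility of agent $i$ is continuous and increasing in $x^i$. Its maximizers over $A_t^i$ therefore lie in $Z_t^i$, and a best response is concentrated on them. So the dataset is exhaustive, and Theorem~\ref{thm:main} solves \eqref{eq:afriat}.
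\end{proof}

\noindent\emph{Remarks}:
\begin{enumerate}[label=\roman*)]
\item \emph{Convergence}: Theorem~2 of \cite{SK} says that the iterates of their algorithm approach $\arg\min_\Phi L$ in probability. That algorithm uses the shifted constraints, and that theorem assumes utilities increasing in own actions. With ``increasing'' read strictly, Corollary~\ref{cor:gap} gives $\arg\min_\Phi L=\Phi$. The conclusion then follows simply because the iterates are projected onto $\Phi$.
\item \emph{Interpretation}: A zero gap does not certify optimality for the \emph{true} utilities. On $[0,1]^2$, take $f^1=x^1-2x^2$ and $f^2=x^2-2x^1$. The only equilibrium is $(1,1)$, which has zero gap and minimizes total utility.
\item \emph{Scope}: The payoffs in the experiments of \cite{SK} contain cost terms and need not be increasing. The positive gaps reported there do not conflict with the corollary.
\end{enumerate}

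\section{Conclusion}

We gave an elementary proof of the multi-agent revealed preference theorem of \cite{SK}, after making explicit three conventions without which it is false. There were three findings:\\
(i) One exponential formula supplies the Afriat numbers, and with them the rationalizing utilities.\\
(ii) The test is valid exactly for non-crossing budgets, where it reduces to exhaustion.\\
(iii) For crossing budgets, the same formula gives a test based on supports, provided that utilities depend only on own actions or that the agents' sign patterns agree.

We have not characterized social optimality for crossing budgets with fully coupled utilities. By Theorem~\ref{thm:sharp}, that problem requires a system other than \eqref{eq:afriat}.

\begin{thebibliography}{99}

\bibitem{Afriat} S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8:67--77, 1967.

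\bibitem{Beggs} A.~Beggs. Afriat and arbitrage. \emph{Economic Theory Bulletin}, 9, 2021.

\bibitem{Bronars} S.~G. Bronars. The power of nonparametric tests of preference maximization. \emph{Econometrica}, 55:693--698, 1987.

\bibitem{CDV} L.~Cherchye, B.~De Rock, and F.~Vermeulen. The revealed preference approach to collective consumption behaviour: testing and sharing rule recovery. \emph{Review of Economic Studies}, 78:176--198, 2011.

\bibitem{DLQ} P.~Dziewulski, J.~Lanier, and J.~K.-H. Quah. Revealed preference and revealed preference cycles: a survey. arXiv:2405.08459, 2024.

\bibitem{FM} F.~Forges and E.~Minelli. Afriat's theorem for general budget sets. \emph{Journal of Economic Theory}, 144:135--145, 2009.

\bibitem{FST} A.~Fostel, H.~E. Scarf, and M.~J. Todd. Two new proofs of Afriat's theorem. \emph{Economic Theory}, 24:211--219, 2004.

\bibitem{Gea} J.~Geanakoplos. Afriat from MaxMin. \emph{Economic Theory}, 54:443--448, 2013.

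\bibitem{HH} T.~He and R.~Hu. Revisiting the Houtman--Maks index: combinatorial Afriat inequalities and compact formulations. arXiv:2611.40754, 2026.

\bibitem{Kannai} Y.~Kannai. Concavifiability and constructions of concave utility functions. \emph{Journal of Mathematical Economics}, 4:1--56, 1977.

\bibitem{NOQ} H.~Nishimura, E.~A. Ok, and J.~K.-H. Quah. A comprehensive approach to revealed preference theory. \emph{American Economic Review}, 107:1239--1263, 2017.

\bibitem{SK} L.~Snow and V.~Krishnamurthy. Data-driven mechanism design via multi-agent revealed preferences. arXiv:2404.15391, 2024. Numbering follows the 2026 revision.

\bibitem{TV} C.-P. Teo and R.~V. Vohra. Afriat's theorem and negative cycles. Discussion Paper 1377, Northwestern University, 2003.

\bibitem{Varian} H.~R. Varian. The nonparametric approach to demand analysis. \emph{Econometrica}, 50:945--973, 1982.

\end{thebibliography}

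\appendix

\section{Proofs}
\label{ap:proofs}

When an argument concerns a single agent, we omit the superscript $i$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ap:main}

$(i\Rightarrow iv)$: Point masses belong to $\Delta(A_t)$, so $\mu_t$ is concentrated on the maximizers of $F$ over $A_t$. Every maximizer $x$ has $g_t^i(x^i)=0$ for all $i$. Otherwise a small increase of $x^i$ would stay in the budget and raise $F$.

\medskip\noindent
$(iv\Rightarrow iii)$: Fix an agent. Put $\rho_t=\rho_t(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, and put $b_{ts}=\min_{Z_s}g_t$. Since $\rho_s\mathbf 1\in Z_s$, Assumption~\ref{as:nc} and \eqref{eq:ray} give
\[
\sgn b_{ts}=\sgn g_t(\rho_s\mathbf 1)=\sgn(\rho_s-\rho_t).
\]
Lemma~\ref{lem:exp} therefore provides $u_t$ and $\lambda_t>0$ with
\begin{equation}
\label{eq:pointwise}
u_s\le u_t+\lambda_t g_t(y)\qquad\text{for all } s,t \text{ and all } y\in Z_s .
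\end{equation}
As $\mu_s(Z_s)=1$, integration against $\mu_s$ gives \eqref{eq:afriat}.

\medskip\noindent
$(iv\Rightarrow i)$: With the same numbers, define
\[
U^i(y)=\min_t\,\bigl[u^i_t+\lambda^i_t g^i_t(y)\bigr],\qquad f^i(x)=U^i(x^i).
\]
Each $U^i$ is concave, continuous and increasing. Hence the $f^i$ are concave, continuous and locally non-satiated, and their sum $F$ is increasing. The term $t=s$ shows that $U^i\le u_s^i$ on $A_s^i$, and \eqref{eq:pointwise} shows that $U^i\ge u_s^i$ on $Z_s^i$. Thus $\int F\,d\nu\le\sum_i u_s^i\le\int F\,d\mu_s$ for every $\nu\in\Delta(A_s)$.

\medskip\noindent
$(iii\Rightarrow ii)$: Taking $s=t$ in \eqref{eq:afriat} gives $g_t(\mu_t)\ge0$, so $\D$ is exhaustive. Now $t\,R\,s$ means $g_t(\mu_s)\le0$, which forces $u_s\le u_t$. Hence $t\,H\,s$ implies $u_s\le u_t\le u_s+\lambda_s g_s(\mu_t)$, and so $g_s(\mu_t)\ge0=g_t(\mu_t)$. This step does not use Assumption~\ref{as:nc}.

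\medskip\noindent
$(ii\Rightarrow iv)$: This is immediate. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{ap:sharp}

Take an agent $i$ and indices $p,q$ for which Assumption~\ref{as:nc} fails, and let $\Sigma$ be the unit simplex in $\R_+^k$. Each function $\rho_t^i:\Sigma\to\R_+$ is bounded and has a closed graph, so it is continuous. Moreover, $Z_t^i=\{\rho_t^i(d)\,d: d\in\Sigma\}$. By \eqref{eq:ray}, the sign of $\rho_p^i-\rho_q^i$ is not constant on the connected set $\Sigma$. After exchanging $p$ and $q$ if necessary, we obtain $d,e\in\Sigma$ with
\[
\rho_p^i(d)<\rho_q^i(d),\qquad \rho_p^i(e)=\rho_q^i(e).
\]

To define $\D$, let every agent play
\[
\mu_t=(1-\varepsilon)\,\delta_{y_t}+\varepsilon\,\delta_{w_t},\qquad y_t=\rho_t(d)\,d,\quad w_t=\rho_t(e)\,e,
\]
using that agent's own functions $\rho_t$. Put $r_t=(1-\varepsilon)\rho_t(d)+\varepsilon\rho_t(e)$. For small $\varepsilon>0$, the number
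\[
g_t(\mu_s)=(1-\varepsilon)\,g_t(y_s)+\varepsilon\, g_t(w_s)
\]
has the sign of $r_s-r_t$, for every agent and all $s,t$. Indeed, by \eqref{eq:ray}, both have the sign of $\rho_s(d)-\rho_t(d)$ when this is nonzero, and both have the sign of $\rho_s(e)-\rho_t(e)$ otherwise. By Lemma~\ref{lem:exp}, $\D$ satisfies iii), and hence ii).

Obtain $\D'$ by replacing the single strategy $\mu_q^i$ with $\delta_{w_q}$. For agent $i$ we have $w_p=w_q$, so
\[
g_p(\mu'_q)=0,\qquad g_q(\mu'_p)=(1-\varepsilon)\,g_q(y_p)<0 .
\]
The dataset $\D'$ is exhaustive, so the first relation gives $p\,R\,q$ and the second violates MM-GARP. Thus $\D'$ fails ii), and hence iii). This proves a).

If $\D$ is socially optimal for some utilities, then every atom of $\mu_t$ maximizes their sum over $A_t$. Every atom of $\mu'_t$ is an atom of $\mu_t$, which proves b). \qed

\subsection{Proof of Proposition~\ref{prop:general}}
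\label{ap:general}

\emph{Part a).} We have already shown that iii) implies ii). Assume ii), fix an agent, and put
\[
b_{ts}=g_t(\mu_s),\qquad W_t=\{s: t\,H\,s\},\qquad \rho_t=|W_t| .
\]
If $b_{ts}\le0$, then $t\,R\,s$, so $W_s\subseteq W_t$. If $b_{ts}<0$, then MM-GARP also excludes $s\,H\,t$, so $t\in W_t\setminus W_s$. Thus $\rho$ ranks $b$, and Lemma~\ref{lem:exp} gives iii).

\medskip\noindent
\emph{Sufficiency in b) and c).} The system \eqref{eq:matrix} with $b=m^i$ is \eqref{eq:pointwise} with $\supp\mu_s^i$ in place of $Z_s^i$. The proof of $(iv\Rightarrow i)$ applies with the same replacement.

\medskip\noindent
\emph{Necessity in c).} Assume i), and put $\rho_t=\max_{A_t}F$. By optimality and continuity, $F=\rho_s$ on $\supp\mu_s=\prod_i\supp\mu_s^i$. Given $s,t$, choose $x$ in this support with $g_t^i(x^i)=m^i_{ts}$ for every $i$. These $n$ numbers have a common sign. If they are nonpositive, then $x\in A_t$, so $\rho_s=F(x)\le\rho_t$. If they are negative, then $x$ can be increased within $A_t$, so $\rho_s<\rho_t$. Thus $\rho$ ranks every $m^i$, and Lemma~\ref{lem:exp} applies.

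\medskip\noindent
\emph{Necessity in b).} If each $f^i$ depends only on $x^i$, then it is increasing in $x^i$, and $\mu_t^i$ maximizes its expectation over $A_t^i$. Apply the preceding paragraph to each agent alone. \qed

\end{document}
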